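\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\hatS}{\hat S}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Complexity of Parallel Coordinate Descent: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sublinear and linear convergence rates that
Tappenden, Tak\'a\v{c} and Richt\'arik \cite{TTR} established for the parallel
coordinate descent method (PCDM), with the same hypotheses and constants. The
squared distance to a solution is block separable, so it can be treated as part
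of the regularizer. This leads to a three-line estimate for one iteration, from
which both rates can be read off. The proof needs no composite gradient mapping,
no monotonicity lemma, no sum over past iterates and no tuned splitting
parameter.
\end{abstract}

\section{Introduction}

Randomized coordinate descent methods change only a few blocks of variables at a
time, which makes them well suited to very large problems. The Parallel
Coordinate Descent Method (PCDM) of Richt\'arik and Tak\'a\v{c} \cite{RT}
updates a random set of blocks simultaneously. It applies to the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^N} F(x)=f(x)+\Psi(x),
\end{equation}
in which $f$ is convex and differentiable, and $\Psi$ is convex and block
separable. The smoothness of $f$ enters through an Expected Separable
Overapproximation (ESO), an upper bound that has to hold only on average over
the choice of blocks.

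The main theorem of Tappenden, Tak\'a\v{c} and Richt\'arik
\cite[Theorem~3]{TTR} bounds the expected error of PCDM for every uniform
sampling and every ESO, with no assumption on the level sets of $F$. Our purpose
is to prove that theorem more simply.

\subsection{Brief literature review}

Nesterov \cite{Nes} analyzed serial coordinate descent under separable
constraints by following the sum of the objective error and a squared distance
to a solution. Lu and Xiao \cite{LX} carried this argument over to a general
$\Psi$ by means of a block composite gradient mapping, and \cite{TTR} extends
their proof to PCDM. A textbook account of the serial convex case is in
\cite[Chapter~11]{Beck}. Qu and Richt\'arik \cite{QR} and Salzo and Villa
\cite{SV} obtain rates of this kind within wider frameworks that allow
nonuniform samplings.

The shortest earlier arguments that we know of are the following two. Hanzely
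and Richt\'arik \cite[Lemma~3.1 and Theorem~3.5]{HR} prove both rates for a
relatively smooth function under separable constraints. In place of the gradient
mapping they use the three-point property of a proximal step, which goes back to
Chen and Teboulle \cite{CT} and is also used in \cite{FR}. Taylor and Bach
\cite[Appendix~I.1]{TB} treat the serial convex case with $\Psi\equiv0$ using a
potential in which the weight on the objective error grows linearly with time.
Such potentials are standard for gradient descent; see Bansal and Gupta
\cite{BG}. We borrow both the three-point property and the growing weight.

\subsection{Summary of contributions}

The theorem and the potential function are known. Our contribution is the
derivation, which is shorter in three places; Table~\ref{tab:steps} lists the
steps that disappear.
\begin{enumerate}
\item \textbf{One estimate for the whole potential.} We group the squared
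distance with $\Psi$ before taking the expectation. The terms that result are
exactly those controlled by the optimality of the step. No square is expanded,
and no dual norm or formula for the update is needed.

\item \textbf{The sublinear rate is a shift of a weight.} For a family of
potentials $V_t$, the estimate reads
$\Exp[V_t(x_{k+1})\mid x_k]\le V_{t-\alpha}(x_k)$, where $\alpha$ is the
expected fraction of blocks updated. This bounds the last iterate directly.

\item \textbf{The linear rate comes from strong convexity of the potential.}
The denominator $1+\mu_f+2\mu_\Psi$ in the rate is the convexity parameter of
$V_1$, so there is no constant to guess or to optimize.
\end{enumerate}

\begin{table}[h!]\centering
\begin{tabular}{|l|c|c|c|}
\hline
Step & \cite{LX,TTR} & \cite[Section~3]{HR} & This paper\\
\hline
Gradient mapping and its identities & yes & no & no\\
Separate recursions for objective and distance & yes & yes & no\\
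Monotonicity of $\Exp[F(x_k)]$ proved beforehand & yes & yes & no\\
Sum of past errors compared with the last error & yes & yes & no\\
Tuned splitting in the strongly convex case & yes & yes & no\\
\hline
\end{tabular}
\caption{Intermediate steps in proofs that give both rates.}
\label{tab:steps}
\end{table}

\subsection{Paper outline}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:pcdm} describes
the method and states the theorem, which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:prob} records a high probability consequence of the proof, and
Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Block structure}

We identify $\R^N$ with $\R^{N_1}\times\dots\times\R^{N_n}$ and write $x^{(i)}$
for the $i$th block of $x$. For $S\subseteq\{1,\dots,n\}$, the vector $x_{[S]}$
agrees with $x$ on the blocks in $S$ and is zero elsewhere. A function is
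\emph{block separable} if it has the form $\psi(x)=\sum_i\psi_i(x^{(i)})$. Given
positive definite matrices $B_i$ and weights $v_i>0$, we use the Euclidean norm
defined by
\[
  \|x\|_v^2:=\sum_{i=1}^n v_i\langle B_ix^{(i)},x^{(i)}\rangle .
\]

\subsection{Assumptions and strong convexity}

\begin{assumption}\label{ass}
The function $f:\R^N\to\R$ is convex and differentiable, and
$\Psi(x)=\sum_i\Psi_i(x^{(i)})$ with each $\Psi_i:\R^{N_i}\to\R\cup\{+\infty\}$
proper, closed and convex. Problem \eqref{eq:problem} has a solution. We fix any
solution $x_*$ and put $F_*:=F(x_*)$.
\end{assumption}

A proper closed convex function $\phi$ has \emph{convexity parameter} $\mu\ge0$
if $\phi-\frac\mu2\|\cdot\|_v^2$ is convex. Thus parameters add when functions
are added, and $\frac12\|\cdot-a\|_v^2$ has parameter $1$ for every $a$. For a
Euclidean norm, this definition is equivalent
\cite[Theorems~5.17 and~5.24]{Beck} to the one used in \cite{TTR}:
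\begin{equation}\label{eq:convex}
  \phi(y)\ge\phi(x)+\langle s,y-x\rangle+\tfrac\mu2\|y-x\|_v^2
  \qquad\text{for all $x,y$ and all $s\in\partial\phi(x)$.}
\end{equation}
At a minimizer we may take $s=0$. Hence, if $z$ minimizes $\phi$, then
\begin{equation}\label{eq:growth}
  \phi(z)+\tfrac\mu2\|z-y\|_v^2\le\phi(y)\qquad\text{for all $y$.}
\end{equation}
We write $\mu_f$ and $\mu_\Psi$ for convexity parameters of $f$ and $\Psi$. They
need not be the largest ones, so the choice $\mu_f=\mu_\Psi=0$ is always
allowed.

\section{Parallel coordinate descent method}\label{sec:pcdm}

At a point $x$, the method replaces $F$ by the model
\begin{equation}\label{eq:model}
  M_x(u):=f(x)+\langle\nabla f(x),u-x\rangle+\tfrac12\|u-x\|_v^2+\Psi(u).
\end{equation}
The model satisfies $M_x(x)=F(x)$. It is proper and closed with convexity
parameter $1+\mu_\Psi$, so it has a unique minimizer $z(x)\in\dom\Psi$. It is
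also block separable, so the blocks of $z(x)$ can be computed independently. In
the notation of \cite{TTR}, $z(x)=x+h(x)$.

\begin{algorithm}[H]
\caption{PCDM \cite{RT}}\label{alg}
\begin{algorithmic}[1]
\State choose $x_0\in\dom\Psi$
\For{$k=0,1,2,\dots$}
\State draw a random set $S_k\subseteq\{1,\dots,n\}$
\State compute in parallel the blocks $i\in S_k$ of $z(x_k)$
\State $x_{k+1}\gets x_k+(z(x_k)-x_k)_{[S_k]}$
\EndFor
\end{algorithmic}
\end{algorithm}

Requiring $x_0\in\dom\Psi$ loses nothing, because otherwise $F(x_0)=+\infty$ and
the bounds below are vacuous. Since $\dom\Psi$ is a product set, it contains all
the iterates. Each $x_k$ takes finitely many values, so all expectations below
are finite sums.

\subsection{Step 3: Sampling}

The sets $S_k$ are independent copies of a random set $\hatS$, called a
\emph{sampling}. We assume that $\hatS$ is \emph{proper} and \emph{uniform},
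meaning that $\Prob(i\in\hatS)$ is the same positive number $\alpha$ for all
$i$. Summing over $i$ shows that $\alpha=\Exp[|\hatS|]/n$. The $i$th block of
$x+h_{[\hatS]}$ is $x^{(i)}+h^{(i)}$ with probability $\alpha$, and $x^{(i)}$
otherwise. Therefore
\begin{equation}\label{eq:sep}
  \Exp[\psi(x+h_{[\hatS]})]=(1-\alpha)\psi(x)+\alpha\psi(x+h)
\end{equation}
for every block separable $\psi$ that is finite at $x$ and at $x+h$.

\subsection{Step 4: The weights in the model}

The weights $v$ in \eqref{eq:model} are tied to $f$ and $\hatS$ by the following
condition.

\begin{definition}[Expected Separable Overapproximation \cite{RT}]
The function $f$ admits an ESO with respect to $\hatS$ with parameter $v$ if
\begin{equation}\label{eq:eso}
  \Exp[f(x+h_{[\hatS]})]\le
  f(x)+\alpha\left(\langle\nabla f(x),h\rangle+\tfrac12\|h\|_v^2\right)
  \qquad\text{for all }x,h\in\R^N.
\end{equation}
\end{definition}

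As noted in \cite[Remark~2.1]{SV}, an ESO forces $\mu_f\le1$. Indeed, by
\eqref{eq:convex} and \eqref{eq:sep}, the left side of \eqref{eq:eso} is at
least
$f(x)+\alpha\big(\langle\nabla f(x),h\rangle+\frac{\mu_f}2\|h\|_v^2\big)$.

\subsection{Complexity of PCDM}

\begin{theorem}[Theorem~3 in \cite{TTR}]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\hatS$ be a proper uniform sampling with
$\alpha=\Exp[|\hatS|]/n$, and let $f$ admit an ESO with respect to $\hatS$ with
parameter $v$. Then the iterates of Algorithm~\ref{alg} satisfy the following
for every $k\ge0$.
\begin{itemize}
\item[(i)] In all cases,
\[
  \Exp[F(x_k)-F_*]\le\frac1{1+\alpha k}
  \left(\frac12\|x_0-x_*\|_v^2+F(x_0)-F_*\right).
\]
\item[(ii)] If $\mu_f+\mu_\Psi>0$, then
\[
  \Exp[F(x_k)-F_*]\le
  \left(1-\frac{2\alpha(\mu_f+\mu_\Psi)}{1+\mu_f+2\mu_\Psi}\right)^k
  \left(\frac{1+\mu_\Psi}2\|x_0-x_*\|_v^2+F(x_0)-F_*\right).
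\]
\end{itemize}
\end{theorem}

\section{Proof of the main result}\label{sec:proof}

Subtracting a constant from $f$, we may assume that $F_*=0$. Put
\[
  R(x):=\tfrac{1+\mu_\Psi}2\|x-x_*\|_v^2,\qquad V_t:=tF+R .
\]

\subsection{One iteration}

\begin{lemma}\label{lem:step}
Let $x\in\dom\Psi$, $z=z(x)$ and $x_+=x+(z-x)_{[\hatS]}$. Then for every
$t\ge1$,
\begin{align}
  \Exp[V_t(x_+)]
  &\le(1-\alpha)V_t(x)+\alpha\big[\,tM_x(z)+R(z)\,\big]\label{eq:one}\\
  &\le(1-\alpha)V_t(x)+\alpha\big[\,(t-1)F(x)+M_x(x_*)\,\big]\label{eq:two}\\
  &\le(1-\alpha)V_t(x)
     +\alpha\big[\,(t-1)F(x)+\tfrac{1-\mu_f}2\|x-x_*\|_v^2\,\big].
     \label{eq:three}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:one}, write $V_t=tf+(t\Psi+R)$ and take $h=z-x$. Apply
\eqref{eq:eso} to $f$, and \eqref{eq:sep} to the block separable function
$t\Psi+R$.

For \eqref{eq:two}, use that $z$ minimizes $M_x$. This gives
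$(t-1)M_x(z)\le(t-1)M_x(x)=(t-1)F(x)$ and, by \eqref{eq:growth},
$M_x(z)+R(z)\le M_x(x_*)$.

For \eqref{eq:three}, apply \eqref{eq:convex} to $f$ with $y=x_*$, and recall
that $F(x_*)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $S_k$ is independent of $x_0,\dots,x_k$, we may apply the lemma
conditionally on these iterates, with $x=x_k$ and $x_+=x_{k+1}$.

(i) Take $\mu_f=\mu_\Psi=0$. The bracket in \eqref{eq:three} is then
$V_{t-1}(x)$, so
\begin{equation}\label{eq:shift}
  \Exp[V_t(x_+)]\le(1-\alpha)V_t(x)+\alpha V_{t-1}(x)=V_{t-\alpha}(x)
  \qquad(t\ge1).
\end{equation}
Using this $k$ times gives
$(1+\alpha k)\Exp[F(x_k)]\le\Exp[V_{1+\alpha k}(x_k)]\le V_1(x_0)$.

(ii) Take $t=1$. The function $V_1=f+\Psi+R$ has convexity parameter
$\sigma:=1+\mu_f+2\mu_\Psi$ and attains its minimum value $0$ at $x_*$. Hence
$\frac12\|x-x_*\|_v^2\le V_1(x)/\sigma$ by \eqref{eq:growth}. As $\mu_f\le1$,
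inequality \eqref{eq:three} yields
\[
  \Exp[V_1(x_+)]\le qV_1(x),\qquad
  q:=1-\alpha+\alpha\,\frac{1-\mu_f}{\sigma}
    =1-\frac{2\alpha(\mu_f+\mu_\Psi)}{\sigma}\ge0 .
\]
Using this $k$ times gives $\Exp[F(x_k)]\le\Exp[V_1(x_k)]\le q^kV_1(x_0)$.
\end{proof}

\section{High probability convergence result}\label{sec:prob}

Corollary~9 of \cite{TTR} gives a number of iterations $K$ for which $x_K$ is
$\epsilon$-optimal with probability at least $1-\rho$. Inequality
\eqref{eq:shift} shows that the same $K$ serves all later iterates at once, even
though $F(x_k)$ may increase along a run.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $\epsilon>0$ and
$\rho\in(0,1)$, and let $K\ge0$ be an integer with
\[
  K\ge\frac1\alpha
  \left(\frac{\frac12\|x_0-x_*\|_v^2+F(x_0)-F_*}{\rho\epsilon}-1\right).
\]
Then $\Prob\big(F(x_k)-F_*<\epsilon\text{ for all }k\ge K\big)\ge1-\rho$.
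\end{corollary}

\begin{proof}
Take $F_*=0$ and $\mu_f=\mu_\Psi=0$. By \eqref{eq:shift}, the sequence
$W_k:=V_{1+\alpha k}(x_k)$ is a nonnegative supermartingale. Ville's inequality
\cite{Ville} states that any such sequence satisfies
$\Prob(\sup_kW_k\ge\lambda)\le\Exp[W_0]/\lambda$ for all $\lambda>0$. If
$F(x_k)\ge\epsilon$ for some $k\ge K$, then $\sup_kW_k\ge(1+\alpha K)\epsilon$.
This has probability at most $V_1(x_0)/((1+\alpha K)\epsilon)\le\rho$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our proof is a Lyapunov argument, like those in Table~\ref{tab:steps}, and it
rests on the same basic facts: an upper model, separability, convexity and
optimality of the step. The saving is in the steps that lead from these facts to
the theorem.

\subsection{Comparison of the one-step estimates}

For $t=1$, inequality \eqref{eq:three} is the case $y=x_*$ of
\cite[Lemma~6]{TTR}. The derivation there introduces the gradient mapping,
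extracts a subgradient of $\Psi$ from the optimality conditions, and proves
three identities involving the dual norm. The mapping is then eliminated again
in a chain of equalities. All of this is replaced here by the inequality
$M_x(z)+R(z)\le M_x(x_*)$, which is the three-point property with the strong
convexity of $\Psi$ included.

The proof of \cite[Lemma~3.1]{HR} also uses the three-point property. It first
bounds the expected objective, which leaves a distance to the auxiliary point
$z$. It then computes the expected distance to $x_+$ and substitutes this in
order to remove $z$. With $R$ placed beside $\Psi$ from the start, no
substitution is needed.

\subsection{Comparison of the derivations of the rates}

\paragraph{The convex case.}
The proofs in \cite{LX,TTR,HR} need the one-step estimate for a variable
comparison point $y$. They take $y=x_k$ to show that $\Exp[F(x_k)]$ decreases,
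take $y=x_*$ and sum over the iterations, and then compare each term of the sum
with the last error. The abstract principle in \cite[Theorem~4.1]{SV} likewise
combines expected descent with a summation. In our proof, all that remains of
monotonicity is $M_x(z)\le M_x(x)$, which holds by the definition of $z$. For a
serial sampling and $\Psi\equiv0$, inequality \eqref{eq:shift} corresponds to
the potential inequality of \cite[Appendix~I.1]{TB}, which is verified there by
expanding the explicit gradient step. Lemma~\ref{lem:step} avoids that expansion
and covers every $\Psi$ and every uniform sampling.

\paragraph{The strongly convex case.}
In \cite{LX,TTR,HR}, the guaranteed decrease is split into two weighted parts.
Quadratic growth of the objective is applied to one part, and the weight is
chosen so that the parts recombine into a multiple of the potential. We apply
\eqref{eq:growth} to the potential itself, which gives the same constant in one
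step. It also explains the constant. The factor $q$ is the average, with weights
$1-\alpha$ and $\alpha$, of $1$ and $(1-\mu_f)/\sigma$. The numerator of this
ratio measures how far the model can exceed $F$, and the denominator is the
convexity parameter of $V_1$.

\small
\begin{thebibliography}{99}

\bibitem{BG} N.~Bansal and A.~Gupta.
Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

\bibitem{Beck} A.~Beck.
\emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{CT} G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman
functions. \emph{SIAM J. Optim.}, 3(3):538--543, 1993.

\bibitem{FR} O.~Fercoq and P.~Richt\'arik.
Accelerated, parallel and proximal coordinate descent. arXiv:1312.5799, 2013.

\bibitem{HR} F.~Hanzely and P.~Richt\'arik.
Fastest rates for stochastic mirror descent methods. arXiv:1803.07374, 2018.

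\bibitem{LX} Z.~Lu and L.~Xiao.
On the complexity analysis of randomized block-coordinate descent methods.
arXiv:1305.4723, 2013.

\bibitem{Nes} Yu.~Nesterov.
Efficiency of coordinate descent methods on huge-scale optimization problems.
\emph{SIAM J. Optim.}, 22(2):341--362, 2012.

\bibitem{QR} Z.~Qu and P.~Richt\'arik.
Coordinate descent with arbitrary sampling I: Algorithms and complexity.
arXiv:1412.8060, 2014.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}.
Parallel coordinate descent methods for big data optimization.
arXiv:1212.0873, 2012.

\bibitem{SV} S.~Salzo and S.~Villa.
Parallel random block-coordinate forward-backward algorithm: A unified
convergence analysis. arXiv:1906.07392, 2019.

\bibitem{TTR} R.~Tappenden, M.~Tak\'a\v{c} and P.~Richt\'arik.
On the complexity of parallel coordinate descent. arXiv:1503.03033, 2015.

\bibitem{TB} A.~Taylor and F.~Bach.
Stochastic first-order methods: non-asymptotic and computer-aided analyses via
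potential functions. arXiv:1902.00947, 2019.

\bibitem{Ville} J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
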